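# Optimal Estimation of Shared Singular Subspaces under Heavy-Tailed Noise: $2+2/k$ Moments for $k$ Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimax rates for estimating a singular subspace shared by several noisy matrices are known under sub-Gaussian noise. We determine how far this assumption can be relaxed. Consider a fixed number $k\ge2$ of $n\times p$ matrices with signals of bounded rank, and independent, centered, unit-variance noise of tail index $q\in(2,4]$. Suppose that each matrix carries the shared singular vectors with singular values at least $\gamma$, and that unshared singular vectors are allowed, subject to a fixed separation condition. No incoherence is assumed. We show that the minimax risk in squared $\sin\Theta$ distance is of order
$$\Big\{\frac{n(\gamma^2+p)}{\gamma^4}+\frac{p}{\gamma^q}+n\Big(\frac{p}{\gamma^q}\Big)^k\Big\}\wedge1 .$$
A spectral estimator attains this rate without knowing $\gamma$ or $q$, and the lower bound holds for a single known noise law. When $n\asymp p$, the sub-Gaussian rate holds at every signal strength if and only if $q\ge2+2/k$, with or without unshared vectors. If the tail indices $q_j$ differ between matrices, the condition becomes $\sum_j(q_j-2)\ge2$. In contrast, Stack-SVD and Average-SVD can be inconsistent for every $q<4$ and every fixed $k$, at signal strengths where our estimator is consistent.

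## I. Introduction

Spectral methods for data integration estimate a subspace that is common to several noisy matrices. Two procedures are widely used. Stack-SVD takes the leading left singular vectors of the concatenated matrices. Average-SVD, also known as AJIVE or distributed PCA [3], [4], combines the leading singular vectors of the individual matrices.

Building on the single-matrix theory of Cai and Zhang [2], Ma and Ma [1] showed that Stack-SVD attains the minimax rate $n(\gamma^2+p)/\gamma^4$ for fully shared subspaces of matrices with comparable widths. They obtained the same rate under partial sharing, given eigen-gaps and the positions of the shared vectors. Later work treats many matrices and nearly aligned unshared subspaces [5], [6], including a sharp rate for two matrices with comparable ranks [7]. Symmetric matrices are studied in [8], and exact asymptotic performance in [9]. The noise is Gaussian or sub-Gaussian in [1] and [5]–[8], and has a bounded fourth moment in [9].

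Four moments are a familiar barrier. They are what is needed for an $n\times n$ noise matrix to have norm of order $\sqrt n$ [10], [11]. With heavier tails, the largest entries create spurious singular vectors that are localized on a few coordinates [12]. For a delocalized signal, entrywise transformations [13] and self-avoiding walks [14] can deal with non-Gaussian noise. The parameter spaces of [1], however, contain localized signals, which a single matrix cannot distinguish from noise. For several matrices, RaJIVE [15] is a robust algorithm supported by numerical evidence. Bao, Cheong and Li [16] use two noisy copies of the same signal to separate it from spikes in the noise. Their theorems assume all moments, and they report simulations with heavy tails. We are not aware of a minimax theory for shared subspaces below four moments.

Our starting point is that a large noise entry behaves like an *unshared* singular vector in the sense of [1]. It can imitate a shared vector if the same row is affected in every matrix, and this becomes rare as the number of matrices increases.

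We observe
$$Y_j=X_j+Z_j\in\mathbb R^{n\times p},\qquad j=1,\dots,k,\quad k\ge 2. \tag{1}$$
All noise entries are independent. For $q\in(2,4]$ and a constant $M$, their laws belong to
$$\mathscr T_q=\big\{Z:\ \mathbb EZ=0,\ \mathbb EZ^2=1,\ \mathbb E(Z^4\wedge x^4)\le Mx^{4-q}\text{ for all }x\ge1\big\}.$$
The last condition follows from $\mathbb E|Z|^q\le M$. For $q<4$ it is equivalent, up to the constant, to $\mathbb P(|Z|>x)\lesssim x^{-q}$.

The signal matrices have the SVDs
$$X_j=(U~~U_{j*})\,\mathrm{diag}(\Sigma_j,\Sigma_{j*})\,(V_j~~V_{j*})^T, \tag{2}$$
where $U\in\mathbb O(n,r)$ is the target and the singular values need not be ordered. For $\kappa\in(0,1]$, define
$$\mathscr H_\gamma=\Big\{(X_1,\dots,X_k)\text{ as in (2)}:\ \sigma_r(\Sigma_j)\ge\gamma,\ \ \mathrm{rank}(U_{j*})\le r_*\ \ \forall j,\ \ \Big\|\sum_jU_{j*}U_{j*}^T\Big\|\le k-\kappa\Big\}.$$
Let $\mathscr F_\gamma\subset\mathscr H_\gamma$ be the fully shared class, in which the $U_{j*}$ are absent. The last condition in $\mathscr H_\gamma$ is the misalignment condition used in [5]. It holds with $\kappa=1$ when the unshared subspaces are absent or mutually orthogonal. We impose no eigen-gap, no bound on condition numbers, and no restriction on the unshared singular values.

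Our contributions are as follows.

- We find the minimax rate over $\mathscr H_\gamma$ for all $n,p\ge16r$ and all $\gamma$, with $k,r,r_*,\kappa$ and $q$ fixed. It contains two terms that are absent under sub-Gaussian noise.
- Over $\mathscr F_\gamma$ we find the threshold for consistency at every aspect ratio, and the minimax rate when $p^{4-q}\lesssim n^2$.
- We identify the number of moments needed for the sub-Gaussian rate. For $n\asymp p$ it is $3$ for two matrices, $8/3$ for three, and $2+2/k$ in general.
- For $n=p$ and $q<4$, we give examples in which Stack-SVD and Average-SVD are asymptotically orthogonal to $U$ although consistent estimation is possible.

Section II treats the fully shared case and Section III treats partial sharing. Section IV discusses limitations. All proofs are in the Appendix.

### A. Notation

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\mathbb O(n,r)$ for the $n\times r$ matrices with orthonormal columns. The loss is $\|\sin\Theta(U,\hat U)\|^2=\|(I-\hat U\hat U^T)U\|^2$. For $B\subset[n]$, $P_B$ is the projection onto the coordinates in $B$. The $i$-th row of a matrix $Z$ is $Z_{i\cdot}$, and $Z_J$ is its submatrix with columns in $J$. Constants $c,C$, and those implied by $\lesssim$ and $\asymp$, may depend on $k,r,r_*,\kappa,M$ and the tail indices, but not on $n,p,\gamma$. Throughout,
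$$\rho=\frac{n(\gamma^2+p)}{\gamma^4},\qquad \varepsilon=\frac p{\gamma^q}.$$
Thus $\rho$ is the sub-Gaussian rate, and $C\varepsilon$ bounds the probability that a given noise row has an entry larger than $\gamma$.

For $2<q<4$, let $\nu_q$ be the law of $(g+g')/\sqrt2$. Here $g$ is standard normal, and $g'$ is an independent Student variable with $q$ degrees of freedom, scaled to unit variance. The density of $\nu_q$ is symmetric and of order $(1+|x|)^{-q-1}$. Let $\nu_4=N(0,1)$. We take $M$ large enough that $\nu_q\in\mathscr T_q$.

## II. Rate-Optimal Estimation of the Fully Shared Singular Subspace

### A. Minimax upper and lower bounds

Our estimator is a variant of Average-SVD. Instead of keeping a fixed number of singular vectors from each matrix, it keeps all those above a common, data-driven threshold. The number kept can be polynomially large in $n$, and most of them can be spurious.

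**Algorithm 1 (Intersect-SVD).** The input is $Y_1,\dots,Y_k$, $r$ and $\kappa$.

1. Let $G_j=Y_jY_j^T-pI$. Let $F_j(t)$ be the projection onto the eigenvectors of $G_j$ with eigenvalue at most $t$, and put $H(t)=\sum_jF_j(t)$.
2. Let $\hat t$ be the smallest $t$ at which the $r$-th smallest eigenvalue of $H(t)$ exceeds $c_0=\kappa/(1000k)$.
3. Return eigenvectors $\hat U\in\mathbb O(n,r)$ of $H(\hat t/4)$ for its $r$ smallest eigenvalues.

The matrix $H(t)$ is nondecreasing in $t$ and changes only at eigenvalues of the $G_j$. Hence $\hat t$ can be found by bisection over $kn$ values. The algorithm does not use $\gamma$, $q$, $M$ or $r_*$.

**Theorem II.1.** *Suppose the noise entries in (1) have laws in $\mathscr T_q$. Then Intersect-SVD satisfies*
$$\sup_{X\in\mathscr F_\gamma}\mathbb E\|\sin\Theta(U,\hat U)\|^2\le C\{(\rho+\varepsilon+n\varepsilon^k)\wedge1\}.$$
*If $r\le(n\wedge p)/16$ and the noise is i.i.d. with law $\nu_q$, then*
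$$\inf_{\tilde U}\sup_{X\in\mathscr F_\gamma}\mathbb E\|\sin\Theta(U,\tilde U)\|^2\ge c\{(\rho+n\varepsilon^k)\wedge1\}.$$

Since $\gamma^{4-q}\le(\gamma^2+p)^{2-q/2}$, we have
$$\varepsilon/\rho\le p^{2-q/2}/n. \tag{3}$$
The two bounds therefore match whenever $p^{4-q}\lesssim n^2$. This covers $p\lesssim n$ for every $q$, and $p\lesssim n^2$ for $q\ge3$. At every aspect ratio, uniformly consistent estimation is possible if and only if
$$\gamma^2\gg n\ \vee\ \sqrt{np}\ \vee\ p^{2/q}\,n^{2/(kq)}.$$
For $n\asymp p$, the minimax rate is
$$\Big(\frac n{\gamma^2}+\frac{n^{k+1}}{\gamma^{kq}}\Big)\wedge1 .$$
The second term is dominated by the first at every signal strength exactly when $q\ge2+2/k$.

### B. Comparison with Stack-SVD and Average-SVD

The usual estimators do not obtain this gain.

**Proposition 1.** *Let $n=p\to\infty$, and let the noise be i.i.d. $\nu_q$ with $2<q<4$. Suppose $\max_j\|X_j\|\le n^\beta$, where $1/2\le\beta<2/q$. Fix $m\ge r$, and let $\tilde U$ be one of the following:*

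- *any $r$ of the leading $m$ left singular vectors of $(Y_1~\cdots~Y_k)$ or of a single $Y_j$;*
- *the Average-SVD estimator built from $m$ singular vectors per matrix.*

*Then $\|U^T\tilde U\|\to0$ in probability.*

The first case includes Stack-SVD, as well as the oracle and tracing estimators of [1]. For example, take $k=2$ and $q=3$, and let all shared singular values equal $n^{0.6}$. These estimators are then asymptotically orthogonal to $U$. Intersect-SVD has risk $O(n^{-0.2})$, which is also the minimax rate under Gaussian noise.

The class $\mathscr F_\gamma$ requires each matrix to carry the signal. The fully shared class of [1] only requires $\sum_j(\Sigma_j)_{ss}^2\ge\gamma^2$ for each $s\le r$. Over that larger class, no estimator can go below four moments when $p\gtrsim n$.

**Proposition 2.** *Let $2<q<4$, $\gamma\ge1$ and $r\le(n\wedge p)/16$. Under i.i.d. $\nu_q$ noise, the minimax risk over the larger class is at least $c(np\gamma^{-q}\wedge1)$.*

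### C. Extension to matrices with different tails

Matrices from different sources may have different noise distributions. Let $\varepsilon_j=p\gamma^{-q_j}$.

**Theorem II.2.** *Suppose $p\le C_0n$ and the entries of $Z_j$ have laws in $\mathscr T_{q_j}$, with $q_j\in(2,4]$. Over both $\mathscr F_\gamma$ and $\mathscr H_\gamma$, the risk of Intersect-SVD is at most*
$$C\Big\{\Big(\frac n{\gamma^2}+n\prod_{j=1}^k\varepsilon_j\Big)\wedge1\Big\}.$$
*If $r\le(n\wedge p)/16$ and $Z_j$ is i.i.d. $\nu_{q_j}$, a matching minimax lower bound holds. The constants may also depend on $C_0$.*

For $n\asymp p$, the sub-Gaussian rate is thus attainable at all signal strengths if and only if
$$\sum_{j=1}^k(q_j-2)\ge2.$$
In this sense, the moments in excess of two add up across matrices.

### D. Technical tool for minimax lower bounds

Both new terms in our lower bounds come from the following problem.

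**Proposition 3.** *Fix $m\ge1$ and $q_1,\dots,q_m\in(2,4)$. Let $n'\ge2$ and $\gamma\ge1$, and assume $\varepsilon_j':=p'\gamma^{-q_j}\le1$ for all $j$. Draw $i\in[n']$, $l_j\in[p']$ and $\lambda_j\in[\gamma,2\gamma]$ independently and uniformly. For $j\le m$, observe the $n'\times p'$ matrix $\lambda_je_ie_{l_j}^T+Z_j$, where the $Z_j$ are independent and have i.i.d. $\nu_{q_j}$ entries. Then every estimator $\hat\imath$ satisfies*
$$\mathbb P(\hat\imath\ne i)\ge c\Big\{\Big(n'\prod_{j}\varepsilon'_j\Big)\wedge1\Big\}.$$

The columns $l_j$ vary with $j$, because the right singular vectors in (2) are unrelated across matrices. This is why large noise entries only have to fall in a common row to imitate a signal.

## III. Estimation in the Presence of Unshared Singular Vectors

### A. Minimax upper and lower bounds

Under partial sharing, our bounds match at every aspect ratio.

**Theorem III.1.** *Suppose the noise entries in (1) have laws in $\mathscr T_q$. Then Intersect-SVD satisfies*
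$$\sup_{X\in\mathscr H_\gamma}\mathbb E\|\sin\Theta(U,\hat U)\|^2\le C\{(\rho+\varepsilon+n\varepsilon^k)\wedge1\}.$$
*If $r_*\ge1$, $r\le(n\wedge p)/16$ and the noise is i.i.d. $\nu_q$, then*
$$\inf_{\tilde U}\sup_{X\in\mathscr H_\gamma}\mathbb E\|\sin\Theta(U,\tilde U)\|^2\ge c\{(\rho+\varepsilon+n\varepsilon^k)\wedge1\}.$$

The term $\varepsilon$ has its own source. A vector may be present in $k-1$ matrices, and one large noise entry in the remaining matrix then makes it look shared. For $k=2$, this already happens in the setting of [1] with orthogonal unshared subspaces.

The same rate holds in the JIVE formulation of [5], [7], with ranks at most $r+r_*$ and fixed $\kappa$. There $U$ only has to lie in each column space, but all nonzero singular values are at least $\gamma$. For that model the estimator uses the threshold $\gamma^2/2$ in place of $\hat t/4$.

### B. The critical number of moments

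**Corollary III.2.** *Let $p\asymp n^\alpha$ with $\alpha>0$ fixed, and let $q\in(2,4]$ and $r_*\ge1$. As $n\to\infty$, the minimax risk over $\mathscr H_\gamma$ and $\mathscr T_q$ is of order $\rho\wedge1$, uniformly in $\gamma$, if and only if*
$$q\ \ge\ \max\Big\{\frac{4(\alpha+1/k)}{1+(\alpha\vee1)},\ \ 4-\frac2\alpha\Big\}. \tag{4}$$
*The same equivalence holds over $\mathscr F_\gamma$ if $\alpha(k-2)\le k$.*

For two matrices with $\alpha\ge1$, the critical index is $4-2/(1+\alpha)$ in both classes. Fewer than four moments therefore suffice at every polynomial aspect ratio.

### C. Technical tools for minimax upper bounds

The next two results concern one matrix $Y=X+Z$ with independent noise entries in $\mathscr T_q$. Let $X=\bar U\bar\Sigma\bar V^T$ be a compact SVD of rank at most $r+r_*$. Put $G=YY^T-pI$ and define $F(t)$ as in Algorithm 1.

The first result confines the effect of the heavy tails to a small set of rows. Regularizing a random matrix by deleting a small part of it is a known idea; see [17]. Here we need two-sided control of the centered Gram matrix, and a sharp bound on the probability that a given row is deleted.

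**Proposition 4.** *Fix $b>0$ and $\eta\in(0,10^{-4}]$. There are constants $c_*,C$, depending also on $b$ and $\eta$, for which the following holds whenever $\varepsilon\le n^{-b}$ and $\rho+\varepsilon\le c_*$.*

*After enlarging the probability space, there is a random set $B\subset[n]$ with these properties: the pairs $(Z_{i\cdot},1\{i\in B\})$ are independent over $i$; $\mathbb P(i\in B)\le C\varepsilon$; and $\max_l|Z_{il}|\le\gamma$ for $i\notin B$. Moreover, on an event $\mathcal E$ of probability at least $1-C(\rho+\varepsilon)$:*

1. $\|Z\bar V\|^2\le\eta\gamma^2$;
2. *$w^TGw\le(\|X^Tw\|+\sqrt\eta\,\gamma\|w\|)^2$ for every $w$ that vanishes on $B$;*
3. $G\succeq Y\bar V\bar V^TY^T-\eta\gamma^2I$.

The second result shows that thresholding retains the signal, however large the other singular values of $X$ and $Z$ may be.

**Proposition 5.** *In the setting of Proposition 4, let $\mathcal E'=\mathcal E\cap\{\|P_B\bar U\|\le1/20\}$. Let $u$ be a column of $\bar U$ with singular value $\sigma$.*

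1. *If $\sigma\ge\gamma$, then $\mathbb E\big[\|F(\gamma^2/2)u\|^2\,1_{\mathcal E'}\big]\le C(\rho+\varepsilon)$.*
2. *If $\sigma\le\gamma$, then $\|F(2\gamma^2)u\|\ge0.55$ on $\mathcal E'$.*

## IV. Discussion

Under sub-Gaussian noise, a fixed number of equally informative matrices changes the risk only by a constant factor. Under heavy tails it changes the exponent of the signal strength required. Stack-SVD misses this gain because it ignores which matrix each column came from.

One gap remains. For the fully shared class with $p^{4-q}\gg n^2$, our upper and lower bounds differ by the additive term $\varepsilon$, and we do not know the exact rate. This gap affects neither the threshold for consistency nor Theorem III.1.

We have also kept $k$, the ranks and $\kappa$ fixed, assumed a known noise variance, and excluded $q=2$. The signals behind the two new lower-bound terms are localized, so the theorems do not rule out better rates under incoherence. Rates that interpolate between localized and incoherent signals would be of interest.

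## Appendix: Proof of Theoretical Results

We use the following consequences of $Z\in\mathscr T_q$, valid for $x\ge1$:
$$\mathbb P(|Z|>x)\le Mx^{-q},\qquad \mathbb E|Z|^s1_{\{|Z|>x\}}\le Cx^{s-q}\ \ (s=1,2),\qquad \mathbb EZ^41_{\{|Z|\le x\}}\le Mx^{4-q}. \tag{5}$$

### A. Proof of theorems and corollaries

**Proof of the upper bounds in Theorems II.1, II.2 and III.1.** We prove that if $\varepsilon_j\le n^{-b}$ for all $j$ and some fixed $b>0$, then for $X\in\mathscr H_\gamma$,
$$\mathbb E\|\sin\Theta(U,\hat U)\|^2\le C\Big(\rho+\sum_j\varepsilon_j+n\prod_j\varepsilon_j\Big). \tag{6}$$

This suffices. With equal tail indices, either $n\varepsilon^k\ge1$ and the claim is trivial, or we can take $b=1/k$. In Theorem II.2 we may assume $n/\gamma^2\le(1+C_0)^{-1}$. Then $\rho+\varepsilon_j\lesssim n/\gamma^2$ and $\varepsilon_j\le n^{1-q_j/2}$, so we can take $b=\min_jq_j/2-1$.

The right side of (6) decreases in $\gamma$, and the estimator does not depend on $\gamma$. We may therefore assume that $\gamma$ equals the smallest diagonal entry of the $\Sigma_j$. We may also assume $\rho+\max_j\varepsilon_j\le c_*$. Set
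$$\eta=\frac{\kappa}{10^4k^2},\qquad\zeta=\frac{\sqrt\kappa}{20k},\qquad c_1=\frac{\kappa}{10k}=100c_0 .$$
Apply Proposition 4 independently to each matrix, obtaining $B_j$ and $\mathcal E_j$. Put $B=\bigcup_jB_j$ and $\bar U_j=(U~U_{j*})$. Let $\mathcal A$ be the event that all the $\mathcal E_j$ hold, that $\bigcap_jB_j=\emptyset$, and that $\|P_B\bar U_j\|\le\zeta$ for all $j$.

By independence, $\mathbb P(\bigcap_jB_j\neq\emptyset)\le Cn\prod_j\varepsilon_j$. Also $\mathbb E\|P_B\bar U_j\|_F^2\le C\sum_{j'}\varepsilon_{j'}$. By Markov's inequality, $\mathbb P(\mathcal A^c)$ is therefore bounded by the right side of (6).

Let $\xi=\|U^TH(\gamma^2/2)U\|$, so that $\xi\le\sum_j\|F_j(\gamma^2/2)U\|_F^2$. Proposition 5 gives
$$\mathbb E[\xi1_{\mathcal A}]\le C\Big(\rho+\sum_j\varepsilon_j\Big). \tag{7}$$
This also bounds $\mathbb P(\mathcal A\cap\{\xi>c_0\})$, up to a constant. From now on we work on $\mathcal A\cap\{\xi\le c_0\}$.

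*Step 1: $x^TH(t)x\ge c_1$ for all $t\ge\gamma^2/8$ and all unit vectors $x\perp U$.*

For each $j$, write $x=y_j+w_j+z_j$. Here $y_j\in\mathrm{col}(X_j)$, the vector $w_j$ is supported on $B_j$, and $z_j$ is orthogonal to both of these subspaces. Put $d^2=\sum_j\|z_j\|^2$.

We have $\|(I-P_B)y_j\|\le\|y_j+w_j\|\le1$ and $\|P_By_j\|\le\zeta\|y_j\|$. Hence $\|y_j\|\le2$ and $\|P_By_j\|\le2\zeta$. Every element of $B$ lies outside some $B_j$, so
$$\|P_Bx\|^2\le\sum_j\|P_{B\setminus B_j}(y_j+z_j)\|^2\le(d+2\zeta\sqrt k)^2 .$$
Splitting $x-y_j$ into its coordinates inside and outside $B$ gives $\|x-y_j\|\le\|P_Bx\|+2\zeta+\|z_j\|$. The misalignment condition says that $\sum_j\mathrm{dist}^2(x,\mathrm{col}(X_j))\ge\kappa$. Therefore
$$\sqrt\kappa\le\sqrt k\,(d+2\zeta\sqrt k+2\zeta)+d\le2\sqrt k\,d+4k\zeta,$$
which gives $d\ge0.4\sqrt{\kappa/k}$.

Part 3 of Proposition 4 implies
$$G_j+\eta\gamma^2I\succeq t\,(I-F_j(t))\qquad\text{for all }t>0. \tag{8}$$
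Part 2 gives $z_j^TG_jz_j\le\eta\gamma^2\|z_j\|^2$. Together these yield $\|(I-F_j(t))z_j\|\le4\sqrt\eta\|z_j\|$, and so
$$\|z_j\|^2=\langle x,z_j\rangle\le\big(\|F_j(t)x\|+4\sqrt\eta\big)\|z_j\| .$$
It follows that $(x^TH(t)x)^{1/2}\ge d-4\sqrt{k\eta}\ge0.36\sqrt{\kappa/k}\ge\sqrt{c_1}$.

*Step 2: $\gamma^2/2<\hat t\le2\gamma^2$.*

The first inequality follows from $\xi\le c_0$ and the min-max principle. For the second, let $u$ be a column of $U$ whose singular value in some $X_j$ equals $\gamma$. Consider a unit vector $x=su+x'$ with $x'\perp U$.

- If $\|x'\|\le1/4$, Proposition 5 gives $\|F_j(2\gamma^2)x\|\ge0.55\cdot0.96-0.25>1/4$.
- If $\|x'\|>1/4$, Step 1 gives $\|H(\gamma^2/2)^{1/2}x\|\ge\sqrt{c_1}/4-\sqrt{c_0}>\sqrt{c_0}$.

In both cases $x^TH(2\gamma^2)x>c_0$. These vectors $x$ form the unit sphere of a subspace of dimension $n-r+1$. Hence $\hat t\le2\gamma^2$.

*Step 3: conclusion.*

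By Step 2, $t=\hat t/4$ lies in $[\gamma^2/8,\gamma^2/2]$. By Step 1, the $(r+1)$-th smallest eigenvalue of $H(t)$ is at least $c_1$. Thus
$$c_1(I-\hat U\hat U^T)\preceq H(t)\preceq H(\gamma^2/2),$$
and $\|\sin\Theta(U,\hat U)\|^2\le\xi/c_1$. With (7), this proves (6).

In the JIVE formulation, Proposition 5 applies to every column of the left singular matrix of $X_j$, and this again gives (7). Steps 1 and 3 then hold with $t=\gamma^2/2$, and Step 2 is not needed. ∎

**Proof of the lower bounds in Theorems II.1, II.2 and III.1.** It suffices to obtain each term separately. In every construction below, all nonzero singular values are at least $\gamma$, so the bounds also hold in the JIVE formulation.

*The term $\rho$.* We use Theorem 4 of [2] in the Gaussian case. It states that if $Y=X+N\in\mathbb R^{n\times p}$, where $N$ is standard Gaussian and $r\le(n\wedge p)/16$, then the minimax risk for the left singular subspace over rank-$r$ matrices with $\sigma_r(X)\ge t$ is at least $c\{n(t^2+p)/t^4\wedge1\}$.

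Take $t=\sqrt{2k}\,\gamma$. Let $O$ be a $k\times k$ orthogonal matrix whose first column has all entries $k^{-1/2}$. Let $N_2,\dots,N_k$ be independent standard Gaussian matrices. The matrices
$$2^{-1/2}\Big(O_{j1}Y+\sum_{s\ge2}O_{js}N_s\Big),\qquad j=1,\dots,k,$$
have the common signal $X/\sqrt{2k}$ and independent $N(0,1/2)$ noise. Adding further independent noise gives the law $\nu_{q_j}$ in the $j$-th matrix. Any estimator over $\mathscr F_\gamma$ thus yields an estimator for the single-matrix problem, and the bound $c(\rho\wedge1)$ follows.

We may now assume that $\rho$ is below a small constant, so that $\gamma\ge1$. In Theorem II.2 this also gives $\varepsilon_j\le1$ for all $j$. With equal tails, if $\varepsilon>1$ we increase $\gamma$ to $p^{1/q}$. This shrinks the parameter space and leaves the claimed bound equal to a constant. So we assume all $\varepsilon_j\le1$. If some $q_j=4$, then $n\varepsilon_j\le\rho$ and the remaining terms are already at most $\rho$. So we also assume all $q_j<4$.

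Let $X_0=\gamma\sum_{s<r}e_se_s^T$ and $U^{(i)}=(e_1,\dots,e_{r-1},e_i)$ for $i\ge r$. Distinct $U^{(i)}$ are at $\sin\Theta$ distance one. By the triangle inequality, the risk over any family of them is at least one quarter of the smallest error probability for identifying $i$.

*The term $n\prod_j\varepsilon_j$.* Take
$$X_j=X_0+\lambda_je_ie_{l_j}^T,\qquad r\le i\le n,\quad r\le l_j\le p,\quad\lambda_j\in[\gamma,2\gamma].$$
This family lies in $\mathscr F_\gamma$ and has $U=U^{(i)}$. The first $r-1$ rows and columns carry no information about $i$. Apply Proposition 3 with $m=k$, $n'=n-r+1$ and $p'=p-r+1$.

*The term $\varepsilon$ in Theorem III.1.* Take
$$X_j=X_0+\gamma(e_re_r^T+e_{r+1}e_{r+1}^T)\quad(j<k),\qquad X_k=X_0+\lambda e_ie_l^T,$$
with $i\in\{r,r+1\}$, $r\le l\le p$ and $\lambda\in[\gamma,2\gamma]$. Then $U=U^{(i)}$ and $\|\sum_jU_{j*}U_{j*}^T\|=k-1$, so the family lies in $\mathscr H_\gamma$. Only $Y_k$ depends on $i$. Apply Proposition 3 with $m=1$, $n'=2$ and $p'=p-r+1$. ∎

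**Proof of Corollary III.2.** Let $\gamma_0=\{n(n\vee p)\}^{1/4}$. We have $\rho\gtrsim1$ for $\gamma\le\gamma_0$, and $\rho\asymp1$ at $\gamma_0$. Since $kq>4$, the ratio $n\varepsilon^k/\rho$ decreases in $\gamma$. It is bounded at $\gamma_0$ exactly when $q$ is at least the first entry in (4). If $q$ is smaller, then at $\gamma=\gamma_0\log n$ we have $\rho\to0$ and $n\varepsilon^k\to\infty$.

By (3), $\varepsilon\lesssim\rho$ when $q\ge4-2/\alpha$. If $q<4-2/\alpha$, then at $\gamma^2=p$ we have $\varepsilon\le1$ and $\varepsilon/\rho\to\infty$. Theorem III.1 now gives the claim for $\mathscr H_\gamma$.

If $\alpha(k-2)\le k$, the maximum in (4) is attained by its first entry. The lower bound in Theorem II.1 then gives necessity over $\mathscr F_\gamma$. ∎

### B. Proof of propositions

**Proof of Proposition 1.** Let $Y=X+Z$ be the stacked matrix or one of the $Y_j$. Since $\mathbb E\|U^TZ\|_F^2\le rkn$, we have $\|U^TY\|=O_P(n^\beta)$.

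Fix $\beta<\beta'<2/q$, and choose $m$ disjoint diagonal blocks of side $\lfloor n/m\rfloor$ in $Z$. With probability tending to one, the largest entry of each block exceeds $n^{\beta'}$. Consider the $m\times m$ submatrix whose diagonal consists of these entries. Its other entries lie outside the blocks. They are therefore independent of the chosen positions, and are $O_P(1)$. Hence, with probability tending to one,
$$\sigma_m(Y)\ge\sigma_m(Z)-\|X\|\ge n^{\beta'}/2 .$$
If $\tilde U_m$ contains the leading $m$ left singular vectors of $Y$, then $\|U^T\tilde U_m\|\le\|U^TY\|/\sigma_m(Y)\to0$.

Average-SVD takes the leading $r$ left singular vectors of the concatenation $K$ of the $k$ individual matrices $\tilde U_m$. We have $\|U^TK\|\to0$ and $\sigma_r(K)\ge1$, so the same inequality applies. ∎

**Proof of Proposition 2.** As before, we may assume $\varepsilon\le1$. Take $X_1=X_0+\lambda e_ie_l^T$ as in the construction for the product term, and take $X_j=\delta X_1$ for $j\ge2$. As $\delta\downarrow0$, the law of $(Y_2,\dots,Y_k)$ converges in total variation to that of pure noise, uniformly in $(i,l,\lambda)$. Apply Proposition 3 with $m=1$ and $n'=n-r+1$. ∎

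**Proof of Proposition 3.** Let $f_j$ be the density of $\nu_{q_j}$. Let $h_j$ be its convolution with the uniform density on $\mathcal I=[\gamma,2\gamma]$. For $y\in\mathcal I$, symmetry gives
$$h_j(y)\ge\gamma^{-1}\nu_{q_j}([0,\gamma/2])\ge c/\gamma,$$
whereas $f_j(y)\le C\gamma^{-q_j-1}$.

Let $R$ be the set of rows that have an entry in $\mathcal I$ in each of the $m$ observed matrices. Given $i$, the likelihood ratio with respect to the pure-noise law $\mathbb P_0$ is
$$\Lambda_i=\prod_{j=1}^m\frac1{p'}\sum_{l=1}^{p'}\frac{h_j}{f_j}\big((Y_j)_{il}\big)\ \ge\ \frac{c\,1\{i\in R\}}{\prod_j\varepsilon'_j}.$$
Consequently,
$$\mathbb P(\hat\imath\ne i)=\frac1{n'}\sum_i\mathbb E_0\big[\Lambda_i1\{\hat\imath\ne i\}\big]\ \ge\ \frac{c\,\mathbb E_0(|R|-1)_+}{n'\prod_j\varepsilon'_j}.$$
Under $\mathbb P_0$, $|R|$ is binomial with $n'$ trials and success probability
$$\pi=\prod_j\big\{1-(1-\nu_{q_j}(\mathcal I))^{p'}\big\}\asymp\prod_j\varepsilon'_j .$$
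Finally,
$$\mathbb E_0(|R|-1)_+\ge\tfrac12\mathbb E_0\big[|R|1_{\{|R|\ge2\}}\big]=\tfrac12n'\pi\{1-(1-\pi)^{n'-1}\}\ge c\,n'\pi\,(n'\pi\wedge1).\qquad∎$$

**Proof of Proposition 4.** Set
$$\theta=\eta/5,\qquad a=\frac{q-2}{2q^2},\qquad T=\gamma\varepsilon^a .$$
Since $\gamma^{-q}\le\varepsilon\le1$ and $aq\le1/4$, we have
$$p\le T^q,\qquad T^q\ge\gamma^{1+q/2}. \tag{9}$$
Recall that $n\le\rho\gamma^2$. By taking $c_*$ small, we can make $T$ as large, and $T/\gamma$ as small, as we need.

Let $\delta_{il}=1\{|Z_{il}|>T\}$. If $\delta_{il}=0$, put $A_{il}=Z_{il}$. Otherwise let $A_{il}$ be an independent draw from the law of $Z_{il}$ conditioned on $|Z_{il}|\le T$. Then $A$ has independent entries and is independent of $\delta$. The remainder $S=Z-A$ satisfies $|S_{il}|\le2|Z_{il}|\delta_{il}$. By (5) and (9),
$$|\mathbb EA_{il}|\le CT^{1-q},\quad|\mathrm{Var}(A_{il})-1|\le CT^{2-q},\quad\mathbb EA_{il}^4\le CT^{4-q},\quad\|\mathbb EA\|_F^2\le Cn. \tag{10}$$
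We use the following lemma.

**Lemma A.1.** *If $c_*$ is small enough, then for every deterministic $J\subset[p]$,*
$$\mathbb P\big(\|A_JA_J^T-|J|\,I\|>\theta\gamma^2\big)\le C(\rho+\varepsilon).$$

*The set $B$.* Let $m_0=\lceil12/(q-2)\rceil$ and define
$$B=\{i:\ \|S_{i\cdot}\|^2>\theta\gamma^2/m_0\}.$$
The independence over rows is immediate. For $i\notin B$ we have $|Z_{il}|\le T+\sqrt\theta\gamma\le\gamma$.

A given row has an entry larger than $\gamma$ with probability at most $M\varepsilon$. If it has none, then
$$\|S_{i\cdot}\|^2\le4\sum_lZ_{il}^21\{T<|Z_{il}|\le\gamma\}.$$
The right side has mean at most $CpT^{2-q}\le CT^2\le\theta\gamma^2/(2m_0)$. Its variance is at most $Cp\gamma^{4-q}=C\varepsilon\gamma^4$. Chebyshev's inequality gives $\mathbb P(i\in B)\le C\varepsilon$.

*The event $\mathcal E$.* Let $J$ be the set of columns in which $\delta$ has a nonzero entry. Let $\Pi$ be the projection in $\mathbb R^{J^c}$ onto the row space of $X_{J^c}$. We define $\mathcal E$ by four conditions, each of which fails with probability at most $C(\rho+\varepsilon)$.

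(a) *Every column of $\delta$ has at most $m_0$ nonzero entries.* By (9), the failure probability is at most
$$p\,(MnT^{-q})^{m_0}\le C\gamma^{q-m_0(q-2)/2}\le C\gamma^{-2}\le C\rho .$$

(b) *$|J|\le\theta\gamma^2$.* Use $\mathbb E|J|\le MnpT^{-q}\le Mn$ and Markov's inequality.

(c) *$\|A_{J'}A_{J'}^T-|J'|\,I\|\le\theta\gamma^2$ for $J'=[p]$, $J$ and $J^c$.* Apply Lemma A.1 conditionally on $\delta$.

(d) *$\|Z\bar V\|^2\le\theta\gamma^2$ and $\|A_{J^c}\Pi\|^2\le\theta\gamma^2$.* Both squared Frobenius norms have expectation at most $Cn$. For the second, condition on $\delta$ and use (10).

Part 1 of the proposition follows from (d).

*Part 2.* By the Cauchy–Schwarz inequality and (a), every $x\in\mathbb R^p$ satisfies
$$\sum_{i\notin B}\langle S_{i\cdot},x\rangle^2\le\sum_{i\notin B}\|S_{i\cdot}\|^2\sum_l\delta_{il}x_l^2\le\theta\gamma^2\|x\|^2 .$$
Let $w$ be a unit vector that vanishes on $B$. Then $S^Tw$ is supported on $J$, and its squared norm is at most $\theta\gamma^2$. By (b) and (c), $\|A_J\|^2\le2\theta\gamma^2$. Hence
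$$\|Z^Tw\|^2\le\|A^Tw\|^2+2\|A_J\|\,\|S^Tw\|+\|S^Tw\|^2\le p+5\theta\gamma^2=p+\eta\gamma^2.$$
Also $\langle X^Tw,Z^Tw\rangle\le\|X^Tw\|\,\|Z\bar V\|$, because $X^Tw\in\mathrm{col}(\bar V)$. Expanding $\|Y^Tw\|^2-p$ proves part 2.

*Part 3.* A vector that is supported on $J^c$ and annihilated by $\Pi$ is orthogonal to $\bar V$. Moreover $Z_{J^c}=A_{J^c}$. Therefore
$$Z(I-\bar V\bar V^T)Z^T\succeq A_{J^c}(I-\Pi)A_{J^c}^T\succeq(p-3\theta\gamma^2)I,$$
by (b), (c) and (d). Part 3 follows from the identity $YY^T=Y\bar V\bar V^TY^T+Z(I-\bar V\bar V^T)Z^T$. ∎

**Proof of Proposition 5.** Write $X^Tu=\sigma v$ and $P=I-P_B$. On $\mathcal E'$, define
$$\tilde u=P\bar Uh,\qquad h=(\bar U^TP\bar U)^{-1}\bar U^Tu .$$
Then $\tilde u$ vanishes on $B$. Also $\bar U^T\tilde u=\bar U^Tu$, so $X^T\tilde u=\sigma v$. We have $\|h\|\le(1-\|P_B\bar U\|^2)^{-1}\le2$ and $\tilde u-u=(\bar U\bar U^T-I)P_B\bar Uh$. Hence
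$$\|\tilde u-u\|\le2\|P_B\bar U\|\le0.1 .$$

*Part 1.* Let $F=F(\gamma^2/2)$. Part 3 of Proposition 4 gives $\|FG\|\le\gamma^2/2$ and $\|FY\bar V\|^2\le(1/2+\eta)\gamma^2$. It follows that
$$\|FX\|\le\|FY\bar V\|+\|Z\bar V\|\le\gamma .$$
Apply $F$ to the identity
$$G\tilde u=\sigma^2u+\sigma Zv+X\bar V\bar V^TZ^T\tilde u+(ZZ^T-pI)\tilde u .$$
Since $\|FG\tilde u\|\le(\gamma^2/2)(\|Fu\|+\|\tilde u-u\|)$ and $\sigma\ge\gamma$, we obtain
$$\|Fu\|\le C\Big(\|P_B\bar U\|+\frac{\|Z\bar V\|}{\gamma}+\frac{\|(ZZ^T-pI)P\bar U\|}{\gamma^2}\Big)\quad\text{on }\mathcal E'. \tag{11}$$
The first two terms have second moments at most $C\varepsilon$ and $C\rho$.

For the third term, let $x$ be a column of $\bar U$ and put $\chi_i=1\{i\notin B\}$. The $i$-th coordinate of $(ZZ^T-pI)Px$ is
$$x_i\chi_i(\|Z_{i\cdot}\|^2-p)+\Big\langle Z_{i\cdot},\ \sum_{i'\ne i}x_{i'}\chi_{i'}Z_{i'\cdot}\Big\rangle . \tag{12}$$
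When $\chi_i=1$, we have $\|Z_{i\cdot}\|^2-p=\sum_l(Z_{il}^21_{\{|Z_{il}|\le\gamma\}}-1)$. By (5), this sum has second moment at most
$$Mp\gamma^{4-q}+(Cp\gamma^{2-q})^2\le C\varepsilon\gamma^4 .$$

Next, $Z_{i\cdot}$ is centered, isotropic and independent of the other rows. By the Cauchy–Schwarz inequality,
$$\|\mathbb E\chi_{i}Z_{i\cdot}\|^2=\|\mathbb E(1-\chi_{i})Z_{i\cdot}\|^2\le\mathbb P(i\in B)\le C\varepsilon .$$
The second term in (12) therefore has second moment
$$\mathbb E\Big\|\sum_{i'\ne i}x_{i'}\chi_{i'}Z_{i'\cdot}\Big\|^2\le p+Cn\varepsilon .$$
Summing over $i$ gives
$$\mathbb E\|(ZZ^T-pI)Px\|^2\le C(\varepsilon\gamma^4+np+n^2\varepsilon)\le C\gamma^4(\rho+\varepsilon).$$
With (11), this proves part 1.

*Part 2.* By part 2 of Proposition 4 and $\|\tilde u\|\le1.1$, we have $\tilde u^T(G+\eta\gamma^2I)\tilde u\le1.03\gamma^2$. Inequality (8) with $t=2\gamma^2$ gives $\|(I-F(2\gamma^2))\tilde u\|\le0.72$. Hence $\|(I-F(2\gamma^2))u\|\le0.82$, and so $\|F(2\gamma^2)u\|\ge0.55$. ∎

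### C. Proof of technical lemmas

For a square matrix $Q$, let $\Delta(Q)$ denote $Q$ with its diagonal set to zero.

**Lemma A.2.** *Let $W\in\mathbb R^{n\times p}$ have independent centered entries with variance at most one and $|W_{il}|\le T$. Put $N=n\vee p$ and suppose $T^4\ge N/n$. Then for every positive multiple $L$ of four,*
$$\mathbb E\|\Delta(WW^T)\|^{L/2}\le n\big\{2(nN)^{1/4}+2TL^3\big\}^L .$$

**Proof.** We use the enumeration of Füredi and Komlós [18] in the form of [19, Lemma 2.1.23]. It concerns closed walks of length $L$ that visit $v$ vertices and traverse each of their edges at least twice. Up to relabeling of the vertices, there are at most $2^LL^{3(L-2v+2)}$ such walks. In the extreme case $L=2v-2$, their number is a Catalan number, and the bound still holds.

Expand $\mathbb E\,\mathrm{tr}\,\Delta(WW^T)^{L/2}$ as a sum over closed walks of length $L$. These walks alternate between rows and columns, and consecutive rows are distinct. Only walks that traverse every edge at least twice contribute.

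Consider such a walk with $v$ vertices, of which $v'$ are columns, and with $e$ distinct edges. Its contribution is at most $T^{L-2e}$ in absolute value. Connectedness gives $e\ge v-1$. Every visited column is adjacent to at least two distinct rows, so $v'\le e/2$. The walk has at most $n^{v-v'}N^{v'}\le n^v(N/n)^{e/2}$ relabelings. Their total contribution is at most
$$n^vT^L\Big(\frac{\sqrt{N/n}}{T^2}\Big)^{e}\le n^vT^L\Big(\frac{\sqrt{N/n}}{T^2}\Big)^{v-1}=n\,(nN)^{(v-1)/2}\,T^{L-2v+2}.$$
Multiply by the number of walks up to relabeling, and sum over $v\le L/2+1$. The binomial theorem then gives the claim. ∎

**Proof of Lemma A.1.** Put $W=A_J-\mathbb EA_J$ and $\mu=\mathbb EA_J$. Then $A_JA_J^T-|J|I$ is the sum of five matrices:
$$\mu\mu^T,\qquad \mathrm{diag}\big(\mathbb E\|W_{i\cdot}\|^2-|J|\big),\qquad W\mu^T+\mu W^T,\qquad \mathrm{diag}\big(\|W_{i\cdot}\|^2-\mathbb E\|W_{i\cdot}\|^2\big),\qquad\Delta(WW^T).$$
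We show that each has norm at most $\theta\gamma^2/5$, except with probability $C(\rho+\varepsilon)$.

By (9) and (10), the first two have norms at most $Cn\le C\rho\gamma^2$ and $CpT^{2-q}\le C\varepsilon^{2a}\gamma^2$. Both are small enough when $c_*$ is small.

For the third, $\mathbb E\|W\mu^T\|_F^2\le Cn\|\mu\|_F^2\le Cn^2$. Markov's inequality bounds the failure probability by $Cn^2/\gamma^4\le C\rho$.

Each diagonal entry of the fourth is a sum of independent centered variables. These are bounded by $4T^2$ and have total variance at most $CpT^{4-q}\le CT^4$. By Bernstein's inequality and $n\le\varepsilon^{-1/b}$, the failure probability is at most
$$2n\exp(-c\gamma^2/T^2)\le2\varepsilon^{-1/b}\exp(-c\varepsilon^{-2a})\le C\varepsilon .$$

For the fifth, apply Lemma A.2 to $W/2$. Its hypotheses hold by (9) and (10). Let $L$ be the smallest multiple of four with $L\ge(1+1/b)\log(1/\varepsilon)$. Since $\{n(n\vee p)\}^{1/4}\le\rho^{1/4}\gamma$, Markov's inequality gives
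$$\mathbb P\big(\|\Delta(WW^T)\|>\theta\gamma^2/5\big)\le n\big\{C\theta^{-1/2}(\rho^{1/4}+\varepsilon^aL^3)\big\}^L .$$
For small $c_*$, the expression in braces is at most $\exp(-1)$. The probability is then at most $n\exp(-L)\le\varepsilon$. ∎
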